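# A Polynomial-Time Approximation Scheme for Distributive Delay-Optimal OFDMA Power and Subband Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an OFDMA uplink with $K$ heterogeneous queues and independent fading. The goal is to minimize the weighted average delay under a power constraint and a packet drop constraint for every user. This constrained Markov decision problem (CMDP) has exponentially many states in $K$. For every fixed $\varepsilon>0$, we compute in polynomial time a policy whose weighted delay is at most the centralized optimum, which meets every power constraint, and which exceeds no drop target by more than $\varepsilon$. The guarantee holds for every $K$ and every feasible load, however much the users differ. The policy is distributive. A bounded number of queues are coordinated exactly at any time, every other user acts on its local state and a short broadcast state, and subbands are assigned by auction. The key step shows that users with small resource demands are price takers, with an error independent of the number of time scales present.

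## I. Introduction

Delay-optimal control of a fading uplink must use both the channel state information (CSI) and the queue state information (QSI). One line of work obtains exact solutions under symmetry among the users [2], [3]. A second proves optimality in a limit, such as heavy traffic [4], [5] or nearly minimal power [6]. A third solves a Markov decision problem (MDP), which is practical only when few queues are delay-constrained [7]. Cui and Lau [1] formulated the OFDMA problem as a CMDP, approximated its Q-factor by a sum of per-user terms, and argued that the resulting auction becomes optimal as $K\to\infty$. Three obstacles have prevented a guarantee for a given finite system.

- **The Curse of Dimensionality.** With buffers of size $N_Q$ there are $(N_Q+1)^K$ queue states, and general restless bandits are PSPACE-hard [8]. The optimality gaps of mean-field policies vanish when the resources grow with the population [9]–[11], but here a single user may need the whole band. Constant-factor guarantees are known for some structured bandits [12].
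- **Many Time Scales.** Each user may operate on a time scale of its own. There is then no common mixing time and no large class of similar users to average over.
- **Decentralized Solution.** An optimal policy observes every queue, whereas uplink QSI is local.

This paper overcomes all three. For fixed $\varepsilon$, Theorem 2 gives in polynomial time a distributive policy with
$$\text{weighted delay}\le\mathrm{OPT},\qquad \text{power}_k\le P_k,\qquad \text{drop rate}_k\le d_k+\varepsilon\quad\text{for all }k .$$
To our knowledge, this is the first polynomial-time approximation scheme for the problem with $K$ part of the input. It follows from Theorem 1, which covers queues sharing any fixed number of linear resources.

The closest algorithmic result is the bi-criteria scheme for matching queues in [13]. It separates short from long queues, and it requires a constant number of queues or a Euclidean space of fixed dimension. Treating large items exactly and small ones on average is a standard device, used for online selection in [14]. Steering real agents by a simulated system appears in [15]. The principle that few agents can be pivotal appears in [16], and our grouping of time scales uses the spectral idea behind ergodic oscillation inequalities [17]. The OFDMA step rests on Border's theorem [18], [19], for which one-parameter forms appear in [20], [21].

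## II. System Models

### A. OFDMA Physical Layer Model

There are $K$ users, one base station (BS) and $N_F$ subbands.

**Assumption 1.** The CSI is i.i.d. over slots. On each subband $n$, the gains $H_{1,n},\dots,H_{K,n}$ are independent. The law of $H_{k,n}$ is finite and may depend on $k$, but not on $n$.

For each gain, user $k$ has a finite list of (power, rate) options, for example $(p,\log(1+p|H|^2))$ at given power levels. An *allocation rule* is a randomized map that, given the CSI, assigns each subband to at most one user and selects an option.

### B. Source Model, Queue Dynamics and Control Policy

**Assumption 2.** Packets reach user $k$ as an independent Poisson process of rate $\lambda_k$. Their lengths are exponential with mean $\overline N_k$, and the buffer holds $N_Q$ packets. Slots are short compared with packet service times, so the queues evolve in continuous time. Under an allocation rule, user $k$ spends mean power $p_k$ and delivers packets at rate $\mu_k$, its mean data rate divided by $\overline N_k$.

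This is the continuous-time form of the model in [1, Sec. V], with Poisson arrivals.

**Definition 1** (*Policy*). A policy is a randomized controller with finitely many internal states. It selects the allocation rule and may discard packets. Together with the queues $Q_k$ it forms a finite Markov chain, considered in steady state. Empty queues receive no service.

The average delay, average power and drop rate of user $k$ are
$$T_k=\mathbb E[Q_k]/\lambda_k,\qquad \overline P_k=\mathbb E[p_k],\qquad D_k=1-\mathbb E[\mu_k]/\lambda_k .$$
Discarded packets count as dropped. Without discards, $D_k=\Pr[Q_k=N_Q]$ as in [1]. Allowing discards can only lower the optimum that we compete against.

## III. CMDP Formulation

**Problem 1** (*Delay-Optimal CMDP*). Given $\beta_k,P_k>0$ and $d_k\in[0,1)$, minimize $\sum_k\beta_kT_k$ subject to $\overline P_k\le P_k$ and $D_k\le d_k$ for all $k$.

We assume feasibility and write OPT for the minimum. It is attained, since the problem is a finite linear program (LP) in the stationary occupation measure. All data are rational, and *polynomial* means polynomial in the input length and $N_Q$.

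We first solve a more abstract version.

**Definition 2** (*$L$-Resource System*). User $k$ selects a *mode* $(\mu_k,p_k,u_k)$ from a polytope $\mathcal M_k\subset\mathbb R_+^2\times[0,1]^L$ containing $0$. The polytope is given by linear inequalities, possibly with auxiliary variables. The users are coupled only by the constraint $\sum_ku_k\le\mathbf 1$ at all times.

To *throttle* a user by $s\in[0,1]$ is to multiply its mode by $s$ and discard packets at the additional rate $(1-s)\mu_k$. This leaves the queue process unchanged. We write $|\cdot|$ for the $\ell_1$ norm.

## IV. General Decentralized Solution via a Pilot System and Prices

In this section OPT refers to an $L$-resource system. We replace each small user by a larger one that is active less often, so that few users are active at once. We solve this *pilot system* exactly and transfer its solution back through prices.

Fix $\varepsilon\in(0,1/4)$ and put $M=L+1$. The integers
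$$1/\delta,\quad A,\quad C_0,\quad 1/\rho,\quad \Gamma,\quad C,\quad 1/\theta,\quad 1/\sigma,\quad \sqrt{n_1}$$
are chosen in this order, each sufficiently large in terms of $\varepsilon$, $L$ and its predecessors. Put $n_0=2M/\sigma$. We use three kinds of constants, none of which depends on the instance.

| Symbol | May depend on |
|---|---|
| $O(\cdot)$ | $L$ |
| $\kappa$ | $\varepsilon,L,\delta,A$ |
| $\kappa'$ | $\varepsilon,L,\delta,A,C_0,\rho,\Gamma,C$ |

### A. Solo Policies and Episodes

Let $\Theta$ be a guess for OPT. The *mass* of user $k$ is
$$m_k=\min\{\beta_kT_k/\Theta+\mathbb E|u_k|\},$$
taken over policies for user $k$ alone that meet its two constraints. A minimizer is its *solo policy*, found by a small LP. We have $m_k>0$ because $d_k<1$. If $\Theta\ge\mathrm{OPT}$, then $\sum_km_k\le M$, because a user alone can simulate the optimal joint policy. From now on, assume $\sum_km_k\le M$.

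**Lemma 1** (*Inserting Solo Users*). Let $\mathcal R$ be a set of users of total mass $\eta$. Their solo policies can be combined with any policy for the remaining users so that no delay changes, no power increases, and no drop rate increases by more than $\eta$.

*Proof:* See Appendix A.

The *time scale* of user $k$ is
$$\tau_k=\delta^{-2}\min\{\Theta m_k/\beta_k,\;N_Q/\lambda_k\}.$$
If $\lambda_k\tau_k>2A$, split the user into $n=\lfloor\lambda_k\tau_k/A\rfloor\le N_Q$ parts and route its packets uniformly among them. Each part keeps $\tau_k$ and $d_k$, has buffer $\lfloor N_Q/n\rfloor$, and has $\lambda_k,\beta_k,P_k,m_k,\mathcal M_k$ divided by $n$. By convexity, the modes of the parts add up to a mode of the user.

We treat parts as users. Thus $a_k:=\lambda_k\tau_k\le2A$ for every user. We also reduce any buffer larger than $A$ to $A$, and call the resulting size $B_k$.

Each user has an independent *reset* clock of rate $1/\tau_k$ that empties its queue. An *episode* starts at the first arrival after a reset and ends at the next reset. The user is in an episode with probability $\alpha_k=a_k/(1+a_k)$. These on–off processes are independent across users and unaffected by the control.

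### B. Heavy and Light Users

The *size* of user $k$ is $\sigma_k=m_k/\alpha_k$. The user is *heavy* if $\sigma_k>\sigma$, and *light* otherwise. Put $d_k'=d_k+\sqrt\delta$.

A control of the heavy users is *admissible* if at most $n_0$ of their queues are nonempty at once, their total usage $U_0$ is always at most $\mathbf 1$, and each has $\overline P_k\le P_k$ and $D_k\le d'_k$.

For a light user, a mode with $\mu>0$ has *speed* $r=\mu\tau_k$ and *signature*
$$e=(e^p,e^u)=\Big(\frac{\lambda_kp}{\mu P_k},\ \frac{u}{\sigma_kr}\Big).$$
We use only signatures with entries at most $\delta^{-2}$, rounded down as follows.

- The entry $e^p$ is rounded to a multiple of $\delta$.
- If $\|e^u\|_\infty<\rho$, then $e^u$ is rounded to $0$, and $e$ is called *free*.
- Otherwise the entries of $e^u$ are rounded to multiples of $\delta\rho$.

For a rounded $e$, let $R_k(e)$ be the largest speed of a mode whose signature is at most $(e^p+\delta,\,e^u+\delta\rho\mathbf 1)$, or at most $(e^p+\delta,\rho\mathbf 1)$ if $e$ is free. This is an LP. An *action* is a pair $(e,r)$ with $0\le r\le R_k(e)$, implemented by scaling that mode.

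Put $C_e=C_0$ for free $e$ and $C_e=C$ otherwise. A control is *capped* if it uses only actions with $r\le C_e$, or mixtures of them, and discards at a rate $g/\tau_k$ with $g\le C_0$. All formulas extend linearly to mixtures.

**Definition 3** (*Populations*). A population is a process of episodes of light users. An episode of user $k$ starts with one packet, receives packets at rate $\lambda_k$ into a buffer $B_k$, and ends at rate $1/\tau_k$.

- In a *fine* population, episodes start as in Section IV-A and have size $\sigma_k$.
- In a *coarse* population, episodes of user $k$ start at Poisson rate $m_k/(\sigma\tau_k)$, may overlap, and have size $\sigma$. A new episode is refused when $n_0$ are alive.

A Markov chain *contains* a population if the episodes, queues and actions are functions of its state, and if starts, arrivals, deliveries and resets occur one at a time at the stated rates given its past. Discards may accompany any transition.

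For a live episode $j$, the subscript $j$ refers to its size, its queue $S_j$, its action and its user's parameters. The nominal usage of the population is $U=\sum_j\sigma_jr_je^u_j$. Put $b_k=\beta_k\tau_k/(\Theta m_k(1+a_k))\le\delta^{-2}$, and define
$$y_k=\frac1{m_k}\,\mathbb E\sum_{j\text{ of user }k}\sigma_j\Big(b_kS_j,\ \frac{r_je_j^p}{1+a_k},\ \frac{-r_j}{1+a_k}\Big)+(0,\,-1,\,1-d'_k).$$
In a fine population, $y_{k1}=\beta_kT_k/(\Theta m_k)$, $y_{k3}=D_k-d_k'$, and $\overline P_k\le(1+y_{k2}+\delta)P_k$. The *penalized cost* is
$$J=\sum_{\text{heavy}}\frac{\beta_kT_k}{\Theta}+\sum_{\text{light}}m_k\Big(y_{k1}+\frac{y_{k2}^++y_{k3}^+}{\delta}\Big)+\Gamma\,\mathbb E\big|(U_0+U-\mathbf 1)^+\big|. \tag{1}$$

**Lemma 2** (*Episodic Benchmark*). If $\Theta\ge\mathrm{OPT}$, some finite stationary chain contains admissible heavy users and a fine population, not necessarily capped, with $U_0+U\le\mathbf 1$ always and $J\le\mathrm{OPT}/\Theta+O(\delta)$.

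*Proof:* See Appendix B.

### C. Per-User Best Response

Let $X$ be a finite stationary chain with generator $\mathcal G$. A *price* is a function $w(X)$ with values in $\mathcal W=(\rho\mathbb Z\cap[0,\Gamma])^L$. Given multipliers $\gamma_k=(\gamma_{k2},\gamma_{k3})\in[0,1/\delta]^2$, put
$$c_k(e,w)=w\cdot e^u+\frac{\gamma_{k2}e^p-\gamma_{k3}}{1+a_k}.$$

Consider an episode that observes $X$ but does not affect it, and that pays $\int(b_kS+rc_k)\,dt/\tau_k$. Its optimal expected cost $V_k(x,s)$ under capped controls solves a discounted MDP:
$$\tau_k\,\mathcal GV_k(x,s)+\mathcal H_k(s,V_k(x,\cdot),w(x))=0. \tag{2}$$
Here, with $\Delta V(s)=V(s)-V(s-1)$,
$$\begin{aligned}\mathcal H_k(s,V,z)={}&b_ks-V(s)+a_k\big(V(\min\{s+1,B_k\})-V(s)\big)\\&+\mathbf 1[s>0]\min_{\text{capped }e,r,g}\big\{r\,c_k(e,z)-(r+g)\Delta V(s)\big\}.\end{aligned}\tag{3}$$
A minimizing control is a *best response*.

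**Lemma 3** (*Light Users Are Price Takers*). Suppose $X$ contains the population of Lemma 2 or a capped coarse population. Then, for every price and all multipliers, that population satisfies
$$\mathcal L:=\mathbb E\sum_j\sigma_j\big(b_jS_j+r_jc_j(e_j,w)\big)\ \ge\ \sum_{\text{light}}m_k\,\mathbb E V_k(X,1)-O(\delta).$$

*Proof:* See Appendix C.

**Remark 1** (*Interpretation*). The price may depend arbitrarily on the population's own queues. It may, for example, fall whenever a favored user has a packet. The lemma says that all such favors, and all speeds above the cap, are together worth only $O(\delta)$.

### D. Price Iteration

Start from a chain $X^1$ containing admissible heavy users, with $w^1=0$ and $\gamma^1=0$. For $i=1,\dots,n_1$:

1. Round $w^i$ down to $\mathcal W$, and compute each light user's best response to $X^i$, this price and $\gamma^i_k$.
2. Form $X^{i+1}$ by adjoining a new coarse population, with independent clocks, that plays these responses. Let $U^i$ be its usage and $y^i$ its statistics.
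3. With $\Pi$ denoting projection onto $[0,\Gamma]^L$ or $[0,1/\delta]^2$, set
$$w^{i+1}=\Pi\Big(w^i+\frac{U_0+U^i-\mathbf 1}{\sqrt{n_1}}\Big),\qquad \gamma_k^{i+1}=\Pi\Big(\gamma^i_k+\frac{(y^i_{k2},y^i_{k3})}{\sqrt{n_1}}\Big).$$

The price update is made state by state, so $w^{i+1}$ is a function of $X^{i+1}$. Call $X^{n_1+1}$ the *public state*, and put $\widehat U=\frac1{n_1}\sum_iU^i$. A *follower* is a further population, with independent clocks, in which each episode draws $i$ uniformly and plays the response of round $i$.

**Lemma 4** (*Exchanging Populations*). Suppose $X^1$ contains a population as in Lemma 3, with penalized cost $J$. Then a follower, fine or coarse, has penalized cost at most $J+O(\delta)$. Its usage satisfies $\mathbb E|U-\widehat U|\le\kappa'\sqrt\sigma$.

*Proof:* See Appendix D.

### E. The Algorithm and Its Performance

The *pilot system* consists of admissible heavy users and one capped coarse population. Its state lists at most $2n_0$ pairs (user, queue length). Minimizing (1) over this system is therefore an LP of polynomial size.

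**Algorithm 1.** For each guess $\Theta$, a power of two:

1. Compute the solo policies. Reject $\Theta$ if $\sum_km_k>M$.
2. Solve the pilot LP. Reject $\Theta$ if it is infeasible or its value exceeds $3/2$.
3. Run the price iteration from the optimal pilot chain. The heavy queues in the public state are the real ones, and the BS simulates all coarse populations.
4. Let the real light users act as a fine follower. Throttle them to zero whenever the true total usage exceeds $1+\varepsilon$ in some coordinate. Then throttle everybody by $1/(1+\varepsilon)$.
5. Let $E_1=\{|(U_0+\widehat U-\mathbf 1)^+|>\varepsilon/4\}$. Give each light user the score $y_{k2}^++y_{k3}^++\mathbb E[r_k\mathbf 1_{E_1}]/a_k$, evaluated before throttling. An original user whose score, averaged over its parts, exceeds $\sqrt\delta$ switches to its solo policy as in Lemma 1.
6. Replace each arriving packet, independently with probability $\varepsilon$, by a placeholder whose service is only simulated.

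Output the accepted policy with the least weighted delay.

**Theorem 1** (*Approximation Scheme for $L$ Resources*). For fixed $L$ and $\varepsilon$, Algorithm 1 runs in polynomial time. Its policy satisfies $\sum_k\beta_kT_k\le\mathrm{OPT}$, and $\overline P_k\le P_k$ and $D_k\le d_k+3\varepsilon$ for all $k$.

*Proof:* See Appendix E.

## V. Application to OFDMA Systems

The OFDMA rate region has a dimension that grows with $K$. Independence of the fading lets us approximate it with a fixed number of resources.

In a *priority auction*, the BS draws an ordered list of (user, gain) pairs. Each user bids the rank of its own pair, if that pair is listed. The best rank wins the subband.

**Lemma 5** (*Reduction to $L$ Resources*). For $L=\lceil\varepsilon^{-2}\rceil$, one can construct polytopes $\mathcal M_k$ in polynomial time with the following properties.

(a) The pairs $(\mu_k,p_k)$ of any allocation rule extend to modes with $\sum_ku_k\le\mathbf 1$.

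(b) For any modes with $\sum_ku_k\le\mathbf 1$, a priority auction computable in polynomial time realizes $(1-2\varepsilon)(\mu_k,p_k)$ for all $k$.

*Proof:* See Appendix F.

**Theorem 2** (*Near-Optimality for Every $K$*). For every $\varepsilon>0$ there is a deterministic polynomial-time algorithm that, given any feasible instance of Problem 1, outputs a policy with
$$\sum_k\beta_kT_k\le\mathrm{OPT},\qquad \overline P_k\le P_k,\qquad D_k\le d_k+\varepsilon\quad\text{for all }k.$$
The policy needs polynomial memory and polynomial time per decision.

*Proof:* By Lemma 5(a), the optimum of the $L$-resource system is at most OPT. Apply Theorem 1, throttle by $1-2\varepsilon$, and implement the modes by Lemma 5(b). The drop rates are at most $d_k+5\varepsilon$. Rescale $\varepsilon$. ∎

**Corollary 1** (*Exact Constraints*). Fix $\varepsilon,\eta\in(0,1)$ and $c\ge1$. Suppose that lowering every $d_k$ by $\eta$ keeps the problem feasible and multiplies its optimum by at most $c$. Then a policy that meets all constraints exactly, with weighted delay at most $(1+\varepsilon)\mathrm{OPT}$, is computable in polynomial time.

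*Proof:* The LP value is convex in the drop targets. Lowering them by $\varepsilon\eta/c$ therefore costs a factor of at most $1+\varepsilon$. Apply Theorem 2 to that instance with tolerance $\varepsilon\eta/c$. ∎

**Remark 2** (*Signaling*). The public state has at most $(n_1+2)n_0$ entries, or $O_\varepsilon(\log(KN_Q))$ bits. Heavy users report their queue changes. Every other user selects its mode from its local state and the public state, and reports only that mode and its bids.

**Remark 3** (*Limitations*). The exponent of the running time is doubly exponential in a power of $1/\varepsilon$. The theorem thus establishes approximability, but the algorithm is not practical. The statistics are assumed known, whereas [1] learns online. The drop guarantee is additive, so lossless operation is not covered.

## VI. Summary

Delay-optimal OFDMA allocation with independent fading admits a polynomial-time approximation scheme, whose only loss is an additive $\varepsilon$ in each drop rate. No symmetry, large-system limit or bound on heterogeneity is needed. At any time only a bounded number of queues require exact coordination, and the rest can be controlled through prices or solo policies.

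## Appendix A: Proof of Lemma 1

Run the solo policies independently of each other and of the remaining users. Let $U_{\mathcal R}=\sum_{k\in\mathcal R}u_k$ and $z=\|U_{\mathcal R}\|_\infty$, so that $\mathbb E|U_{\mathcal R}|\le\eta$. Throttle $\mathcal R$ by $1/\max\{1,z\}$ and the others by $(1-z)^+$. The total usage is then at most $\mathbf 1$.

A user outside $\mathcal R$ loses at most the fraction $|U_{\mathcal R}|$ of its service. A user $k\in\mathcal R$ loses at most $(z-1)^+\le|U_{\mathcal R}-u_k|$, because $u_k\le\mathbf 1$. In both cases the bound is independent of the user's own mode and has mean at most $\eta$. ∎

## Appendix B: Proof of Lemma 2

We modify an optimal policy in five steps.

**Step 1 (Expensive users).** The users with $\beta_kT_k/\Theta+\mathbb E|u_k|>m_k/\delta$ have total mass at most $\delta M$. Replace them by simulated copies inside the optimal policy, and insert the real ones by Lemma 1. The cost $\sum_k\beta_kT_k/\Theta$ rises by $O(\delta)$, and all drop rates are at most $d_k+O(\delta)$. Every original user now has
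$$T_k\le\delta\tau_k,\qquad \mathbb E|u_k|\le m_k/\delta .$$
Call this policy the reference. In the next two steps, $Q$ is a reference queue and we omit $k$.

**Step 2 (Unsplit users).** The episodic queue $S$ receives the same arrivals as $Q$, and discards as needed to keep $S\le Q$. It copies the reference mode and deliveries when $S=Q$, and idles otherwise.

Each missed delivery lowers $Q-S$ by one. The difference rises only at resets, by at most $Q$, and at arrivals that find $S=A$, by at most one. Since $\mathbb EQ\le\delta a$, deliveries are missed at rate at most $\mathbb EQ/\tau+\lambda\,\mathbb EQ/A\le3\delta\lambda$.

**Step 3 (Split users).** Simulate $Q$ with independent clocks. Let $\lambda$ be the original arrival rate, let $a=\lambda\tau/n\in[A,2A]$, and let $q=(1-\delta)Q/n$. A part with queue $S>0$ uses $(1-\delta)/n$ times the reference mode. It discards while $S>q+\sqrt A+1$. Hence
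$$\mathbb ES\le\mathbb EQ/n+\sqrt A+1\le2\delta a,$$
and the user's cost rises by at most $m\delta^{-2}(\sqrt A+1)/A\le\delta m$.

Let $f$ be convex, with $f'=-1$ on $(-\infty,0]$, $f=0$ on $[\sqrt A,\infty)$ and $f''\le A^{-1/2}$. The mean drift of $f(S-q)$ is zero.

To compute it, first pretend that no arrival is blocked and that the part is also served when empty. Arrivals and services then give $S-q$ the drift $\delta\lambda/n\ge0$, and the mean rate of squared jumps is at most $4\lambda/n$. They contribute at most $2\lambda/(n\sqrt A)$. The remaining contributions are as follows.

- A service missed at $S=0$ contributes $-1$.
- Losses in the reference raise $S-q$ and contribute at most $0$.
- The part's own discards contribute $0$.
- Blocking at $S=\lfloor N_Q/n\rfloor$ contributes $0$, since there $S-q\ge\delta N_Q/n-1\ge\delta^3A-1\ge\sqrt A$.
- Blocking at $S=A$ contributes at mean rate at most $(\lambda/n)\mathbb ES/A$.
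- Resets contribute at mean rate at most $\mathbb ES/\tau$.

Services are therefore missed at rate $O(\delta)\lambda/n$. Steps 2 and 3 increase neither power nor total usage, and they preserve $\mathbb E|u_k|\le m_k/\delta$.

**Step 4 (Heavy users).** Discard all packets of a heavy episode if at least $n_0$ other heavy users are in episodes when it starts. Since $\sum_{\text{heavy}}\alpha_k\le M/\sigma$, Chebyshev's inequality bounds the probability of this by $\sigma$. The event is independent of the episode's arrivals, so drop rates rise by at most $\sigma$. The heavy users are now admissible.

**Step 5 (Light users).** Throttle to zero every mode with $\mu=0$ or with a signature entry above $\delta^{-2}$. We have $\mathbb E[re^p]\le a_k$ and $\mathbb E[r|e^u|]\le\alpha_k/\delta\le a_k/\delta$. By Markov's inequality, the drop rate rises by at most $2\delta$. Now round the signatures down. Then $y_{k2},y_{k3}\le0$ and $U_0+U\le\mathbf 1$, so all penalties in (1) vanish. ∎

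## Appendix C: Proof of Lemma 3

Extend $X$ to all real times, and write $w(t)=w(X(t))$.

**Step 1 (Concentration).** For a set $I$ of light users, let $m_I$ be its mass and let $Z_I=\sum_{j\in I}\sigma_j$. Let $G_I$ be the sum over $k\in I$ of (episode size) $\times\,\tau_k\,\times$ (current start rate). Then
$$\mathbb E|Z_I-m_I|+\mathbb E|G_I-m_I|\le\kappa\sqrt\sigma. \tag{4}$$

For a fine population, both quantities are sums of independent terms, with mean $m_I$ and variance at most $4A^2\sigma M$. A coarse population is a subset of the Poisson population without refusals, whose $Z_I$ has mean $m_I$ and variance $\sigma m_I$. By Chebyshev's inequality, the refusal probability is at most $\sigma/M$, so the missing size has mean at most $\sigma$. Also $G_I=m_I$ unless $n_0$ episodes are alive. This proves (4).

An episode receives at most $1+2A$ packets on average. Hence deliveries and discards in $I$, each weighted by $\sigma_j\tau_j$, occur at total mean rate at most $3Am_I$.

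**Step 2 (Rare prices).** Put $\nu=\rho^2/|\mathcal W|$. Call $t$ *rare* if, for some $h>0$, the value $w(t)$ occupies less than a fraction $\nu$ of $[t,t+h]$ or of $[t-h,t]$.

The maximal ergodic theorem [23] states that $\mathbb E[f(0);\,\sup_h\int_0^hf>0]\ge0$ for a bounded stationary process $f$. Apply it to $f=\nu-\mathbf 1[w=z]$, for each $z$ and each direction of time. This gives $\Pr[t\text{ is rare}]\le2\rho^2$. Let $\xi(t)$ be the conditional probability that $t$ is rare, given the past of $X$. Then $\mathbb E\xi\le2\rho^2$.

**Step 3 (The value of extra speed).** For a distribution $\pi$ on $\mathcal W$, let $V_k^\pi$ solve
$$\sum_z\pi_z\mathcal H_k(s,V_k^\pi,z)=0 .$$
This is the value of a *static* problem in which the user picks one action for each $z$, and rates and costs are averaged with weights $\pi_z$.

Idling gives an upper bound on $V_k$ and $V_k^\pi$, and $c_k\ge-1/\delta$ gives a lower bound. Both are thus at most $\kappa$ in absolute value, and $|\mathcal H_k|\le\kappa'$ on such arguments. The static problem has unit discount rate, so the comparison principle makes $V_k^\pi$ $\kappa'$-Lipschitz in $\pi$.

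Call $e$ *saturated* if $R_k(e)\ge C_e$. Let $V$ be either $V_k(X(t),\cdot)$, or $V_k^\pi$ with $\pi$ the empirical law of the price on an interval ending at $t$. We claim that, for $s\ge1$ and saturated $e$,
$$\Delta V(s)\le\frac\delta A,\qquad \Delta V(s)\le c_k(e,w(t))+\frac\delta A+\kappa\,\xi(t)\,\mathbf 1[e\text{ not free}]. \tag{5}$$

To prove this, start with $s$ packets and simulate the optimal control from $s-1$, leaving one surplus packet. Use a window of length $\eta\tau_k$. Until the surplus packet leaves, mix the simulated action, with weight $1-\eta$, and a full-speed action for the surplus packet, with weight $\eta$.

For the first inequality, that action is discarding. For the second it is $(e,C_e)$, used always if $e$ is free and only at the price $w(t)$ otherwise. Each simulated removal during this phase is matched with probability $1-\eta$. Once the surplus packet has left, copy the simulation exactly. The coupling can fail in three ways.

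- An arrival or reset occurs in the window. This has probability at most $(2A+1)\eta$.
- Before any arrival, a removal is unmatched. This has probability at most $A\eta$.
- The surplus packet outlasts the window. For discards and free $e$, this has probability at most $\exp(-\eta^2C_0)$. Otherwise it has probability at most $\xi(t)+\exp(-\eta^2\nu C)$. In the static case, note that $\pi_{w(t)}<\nu$ forces $\xi(t)=1$.

After a failure, continue optimally, at an extra cost of at most $\kappa$. Holding the surplus packet costs at most $b_k\eta$. Since $c_k\ge-1/\delta$, scaling the simulated actions costs at most $A\eta/\delta$. Serving the surplus packet costs at most $c_k(e,w(t))+\Pr[\text{failure}]/\delta$, and discarding it costs nothing. Choose $\eta$ small in terms of $\delta$ and $A$. Then (5) follows from the choice of $C_0$ and $C$.

**Step 4 (Boundedly many classes).** Two users have the same *type* if they have the same buffer and the same saturated signatures, and if their vectors
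$$\big(a_k,\ b_k,\ \gamma_k,\ (\min\{R_k(e),C_e\})_e\big)$$
lie in the same cell of a grid of side $\theta$. Within a type, $c_k$ and $\mathcal H_k$ vary by at most $\kappa'\theta$.

Let $\Lambda$ be the sum over $z$ of the uncentered spectral measures of the processes $\mathbf 1[w(t)=z]$. It has total mass one. Call an interval $[\tau_-,\tau_+]$ *narrow* if $\tau_+\le(1+\theta)\tau_-$. Call it *calm* if its band
$$\{\omega:\ \theta^2/\tau_+\le|\omega|\le1/(\theta^2\tau_-)\}$$
has $\Lambda$-mass at most $\theta^2$.

Group the time scales greedily. Let $\tau_-$ be the smallest ungrouped scale, and let $\tau'$ be the smallest scale for which $[\tau_-,\tau']$ is not calm. The scales in $[\tau_-,\tau')$ form a calm group, and those in $[\tau',(1+\theta)\tau']$ form a narrow group. If no $\tau'$ exists, the remaining scales form a calm group.

Successive intervals $[\tau_-,\tau']$ are separated by a factor $1+\theta$. Each frequency therefore lies in at most $2+\log_{1+\theta}\theta^{-4}$ of their bands. Each band has mass above $\theta^2$, so the number of groups is bounded in terms of $\theta$.

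A *class* consists of the users of one type in one group. The number of classes is bounded independently of $\sigma$ and of the instance.

For a calm group spanning $[\tau_-,\tau_+]$, let $\pi(t)$ and $\pi'(t)$ be the empirical laws of the price on $[t-\tau_+/\theta,t]$ and $[t-\theta\tau_-,t]$. Averaging over a window of length $h$ has Fourier multiplier $\psi(h\omega)$, where $|\psi(x)-1|\le|x|/2$ and $|\psi(x)|\le\min\{1,2/|x|\}$. Outside the band, the two multipliers differ by at most $4\theta$. Hence
$$\mathbb E\|\pi'-\pi\|_2^2\le20\,\theta^2. \tag{6}$$

**Step 5 (A drift identity).** Fix a class $I$ and a representative user, whose quantities carry the subscript $I$. Put
$$Y(t,\cdot)=\begin{cases}V_I(X(t),\cdot)&\text{if the class is narrow},\\ V_I^{\pi(t)}&\text{if the class is calm}.\end{cases}$$
Let $\dot Y$ denote $\mathcal GY$ in the first case and $dY/dt$ in the second.

The process $\sum_{j\in I}\sigma_j\tau_jY(t,S_j)$ is bounded and stationary, so its mean rate of change is zero. Decompose each transition into three stages:

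1. The change of $Y$, with the queues frozen.
2. The start, arrival, delivery or reset, if there is one.
3. The discards.

Evaluate the second stage using the value of $Y$ before the transition, and let $\chi_I$ be the mean rate of the resulting error. Adding the class's share $\mathcal L_I$ of $\mathcal L$ to both sides gives
$$\mathcal L_I=\mathbb E[G_IY(t,1)]+\mathbb E\sum_{j\in I}\sigma_j\big(\mathcal H_j^{\rm act}+\tau_j\dot Y(t,S_j)\big)+\chi_I-\mathcal D_I. \tag{7}$$
Here $\mathcal H^{\rm act}_j$ is (3) evaluated at $(S_j,Y,w)$, with the action actually used and $g=0$. The term $\mathcal D_I$ is the mean rate at which $\sigma_j\tau_j\Delta Y$ accumulates over discards.

By (5) and Step 1, $\mathcal D_I\le3\delta m_I$. For a capped action, $\mathcal H_j^{\rm act}\ge\mathcal H_I(S_j,Y,w)-\kappa'\theta$. An action above the cap has a saturated signature. Comparing it with $r=0$ and using (5), we lose at most a further
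$$r_j\big(\delta/A+\kappa'\theta+\kappa\,\xi\,\mathbf 1[e_j\text{ not free}]\big).$$

Actions above the cap occur only in the population of Lemma 2. There,
$$\sum_j\sigma_jr_j\mathbf 1[e_j\text{ not free}]\le|U|/\rho\le L/\rho$$
at all times. The $\xi$ terms of *all* classes together therefore have mean at most $2\kappa L\rho\le\delta$. By Step 1, the other losses total $O(\delta)+\kappa'\theta$.

**Step 6 (The remaining terms).** Put $F_z(t)=\sum_{j\in I}\sigma_j\mathcal H_I(S_j,Y,z)$. We show that
$$\Big|\mathbb EF_{w(t)}(t)+\mathbb E\sum_{j\in I}\sigma_j\tau_j\dot Y(t,S_j)\Big|+|\chi_I|\le\kappa'\theta m_I+\kappa'\sqrt\sigma. \tag{8}$$

*Narrow class.* By (2), the expression inside the first absolute value equals $\mathbb E\sum_j\sigma_j(1-\tau_j/\tau_I)\mathcal H_I$. Its magnitude is at most $\kappa'\theta m_I$.

An event of episode $j$ contributes to $\chi_I$ at most $2\sigma_j\tau_j$ times the sup norm of the simultaneous jump of $Y$. The squares $(\sigma_j\tau_j)^2$ accumulate over these events at mean rate at most $\kappa\sigma\tau_I$. By stationarity and (2), the squared jumps of $Y(\cdot,s)$ accumulate at mean rate $-2\,\mathbb E[Y\,\mathcal GY]\le\kappa'/\tau_I$. Events occur one at a time, so the Cauchy–Schwarz inequality gives $|\chi_I|\le\kappa'\sqrt\sigma$.

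*Calm class.* Here $Y$ is continuous, so $\chi_I=0$. Also $|\dot Y|\le\kappa'\theta/\tau_+$, which bounds the $\dot Y$ term by $\kappa'\theta m_I$.

The mean total variation of $F_z$ per unit time is at most $\kappa'm_I/\tau_-$. By stationarity,
$$\mathbb E\big[\mathbf 1[w(t-h)=z]\,F_z(t)\big]=\mathbb E\big[\mathbf 1[w(t)=z]\,F_z(t+h)\big].$$
Averaging over $h\in[0,\theta\tau_-]$ shows that $\mathbb EF_{w(t)}(t)$ is within $\kappa'\theta m_I$ of $\mathbb E\sum_z\pi'_zF_z$. The definition of $V^\pi_I$ gives $\sum_z\pi_zF_z=0$. Therefore, by (4) and (6),
$$\Big|\mathbb E\sum_z\pi'_zF_z\Big|\le\kappa'\,\mathbb E\big[|\pi'-\pi|\,Z_I\big]\le\kappa'\theta m_I+\kappa'\sqrt\sigma .$$
This proves (8).

**Step 7 (Conclusion).** Sum (7) over the classes, and use (4), Step 5 and (8). Since $\sigma$ is chosen after the number of classes is bounded,
$$\mathcal L\ge\sum_Im_I\,\mathbb EY_I(t,1)-O(\delta).$$

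Now take a new fine population, with independent clocks, whose episodes play the minimizer in (3) for $V=Y_I(t,\cdot)$. Identity (7) holds for it as well. Its $\mathcal H^{\rm act}_j$ terms and its discard term combine exactly into $\mathcal H_j(S_j,Y,w)$. The estimates (4) and (8) are two-sided, so its cost is at most $\sum_Im_I\,\mathbb EY_I(t,1)+O(\delta)$.

Its controls are capped and its episodes start independently of $X$. Its cost is therefore at least $\sum_km_k\,\mathbb EV_k(X,1)$. Combining the three bounds proves the lemma. ∎

## Appendix D: Proof of Lemma 4

Let $J_0$ be the heavy users' term in (1), and define
$$\mathcal J(U,y;w,\gamma)=J_0+\sum_km_k(y_{k1}+\gamma_{k2}y_{k2}+\gamma_{k3}y_{k3})+\mathbb E\big[w\cdot(U_0+U-\mathbf 1)\big].$$
The penalized cost is the maximum of $\mathcal J$ over the multipliers and over random $w\in[0,\Gamma]^L$. Moreover, $\mathcal J$ equals $\mathcal L$ plus terms that do not depend on the population.

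Projected gradient ascent with step $n_1^{-1/2}$, on a convex set of diameter $D$ and with gradients of norm at most $G$, has average regret at most $(D^2+G^2)/(2\sqrt{n_1})$ against any sequence of linear functions [22]. Here $D,G\le\kappa'$, since a coarse population has total size at most $2M$. Apply this bound to each $\gamma_k$, and to $w$ in each state. With $\bar y=\frac1{n_1}\sum_iy^i$, we obtain
$$J(\widehat U,\bar y)\le\frac1{n_1}\sum_i\mathcal J(U^i,y^i;w^i,\gamma^i)+\delta .$$

By Step 1 of Appendix C, $\mathbb E|U^i|\le3AML\delta^{-2}$. Rounding $w^i$ to $\mathcal W$ thus changes the $i$-th term by at most $\kappa\rho\le\delta$.

At the rounded price, population $i$ has $\mathcal L=\sum_km_k\mathbb EV_k(X^i,1)$, up to an error $\kappa\sigma$ from refusals, which are independent of $X^i$. The chain $X^i$ contains the original population. By Lemma 3, the $i$-th term is at most the original population's value of $\mathcal J$ plus $O(\delta)$. Hence $J(\widehat U,\bar y)\le J+O(\delta)$.

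It remains to compare the follower with $(\widehat U,\bar y)$. Its statistics are within $\kappa\sigma$ of $\bar y$. Given the path of $X^i$, let $\bar u^i_k(t)$ be the conditional mean of $re^u$ for an episode of user $k$ that plays response $i$ and has an exponential age of mean $\tau_k$.

First ignore refusals. Given the path of $X^i$, the usage $U^i$ is a Poisson sum with mean $\sum_km_k\bar u_k^i$ and variance at most $\kappa'\sigma$. Given the whole public path, the follower's usage is a sum of independent terms, with mean $\frac1{n_1}\sum_{i,k}m_k\bar u^i_k$ and variance at most $\kappa'\sigma$.

Refusals change each usage by at most $\kappa'\sigma$ in mean. Thus $\mathbb E|U-\widehat U|\le\kappa'\sqrt\sigma$, and the follower's cost is at most $J(\widehat U,\bar y)+\delta$. ∎

## Appendix E: Proof of Theorem 1

**The pilot LP.** Its variables are the state probabilities, their products with the actions, and the discard flows of the heavy queues. The balance equations and admissibility are linear in these variables, and (1) is convex and piecewise linear.

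Any control with additional internal states gives a feasible point of no greater cost, by Jensen's inequality. Conversely, a feasible point defines a stationary chain with the same cost. A state of zero probability and positive flow is left at once by discarding.

If $\Theta\ge\mathrm{OPT}$, apply Lemma 4 to the chain of Lemma 2 with a coarse follower. This shows that the LP value is at most $\mathrm{OPT}/\Theta+O(\delta)$, so $\Theta$ is accepted. For any accepted $\Theta$, apply Lemma 4 to the pilot chain with a fine follower. The real users then have
$$J\le(\text{LP value})+O(\delta)\le2. \tag{9}$$

**Throttling.** Let $Z$ be the total size of the live real light episodes, and let
$$E_2=\{|U-\widehat U|>\varepsilon/4\}\cup\{Z>2M\}.$$
In each coordinate, the true light usage exceeds $U$ by at most $\delta|U|+\rho C_0Z$. Outside $E_1\cup E_2$, the true total is therefore at most
$$1+\varepsilon/2+2L\delta+2M\rho C_0\le1+\varepsilon,$$
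and no light user is throttled to zero.

Omitting user $k$ changes $U$ and $Z$ by at most $\kappa'\sigma$. The other users and the public state are independent of whether $k$ is in an episode. By Lemma 4 and (4), $\Pr[E_2\mid k\text{ is in an episode}]\le\kappa'\sqrt\sigma$. Since $r_k\le C$ and $\alpha_k\le a_k$, the event $E_2$ adds at most $\kappa'\sqrt\sigma\le\delta$ to the drop rate of every light user.

The event $E_1$ adds at most $\ell_k=\mathbb E[r_k\mathbf 1_{E_1}]/a_k$. Put $\Omega=|(U_0+\widehat U-\mathbf 1)^+|$. By (9) and Lemma 4, $\mathbb E\Omega\le3/\Gamma$, so $\Pr[E_1]\le12/(\varepsilon\Gamma)$. We also have
$$\sum_k\frac{m_kr_k}{a_k}\le\sum_k\sigma_kr_k\le C_0Z+\frac{|U|}\rho,\qquad |U|\le L+\Omega+|U-\widehat U| .$$
Since $Z$ is independent of $E_1$,
$$\sum_km_k\ell_k\le\Big(C_0M+\frac L\rho\Big)\frac{12}{\varepsilon\Gamma}+\frac{3/\Gamma+\kappa'\sqrt\sigma}{\rho}\le\delta .$$

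**Per-user guarantees.** By (9), $\sum_km_k(y_{k2}^++y_{k3}^+)\le2\delta$. The users that switch in Step 5 of the algorithm therefore have mass at most $3\sqrt\delta$. Removing them from the follower does not affect the public state and can only reduce throttling.

After Lemma 1, every original user has
$$D_k\le d_k+5\sqrt\delta+\delta+\varepsilon\le d_k+2\varepsilon .$$
A remaining light user has $\overline P_k\le(1+\sqrt\delta+\delta)P_k/(1+\varepsilon)\le P_k$. Heavy and solo users meet their power constraints by construction.

For $\Theta\in[\mathrm{OPT},2\,\mathrm{OPT}]$, the weighted delay is at most
$$\Theta(J+3\sqrt\delta)\le\big(1+O(\sqrt\delta)\big)\mathrm{OPT}.$$
The placeholder marks in Step 6 are independent of the dynamics, so they multiply delay, power and delivery rate by $1-\varepsilon$. The delay becomes at most OPT, and $D_k\le d_k+3\varepsilon$.

**Running time.** OPT lies between $\sum_k\beta_k(1-d_k)/\mu_k^{\max}$ and $\sum_k\beta_kN_Q/\lambda_k$, where $\mu_k^{\max}$ is the largest rate in $\mathcal M_k$. Polynomially many guesses therefore suffice.

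There are at most $KN_Q$ parts, and the public state has at most $(n_1+2)n_0$ entries. It therefore takes polynomially many values. Best responses, statistics and scores are obtained from LPs and linear systems on the public state together with one user. The number of rounds is constant, so all bit lengths remain polynomial. Throttling does not change the queues, so the delay of each accepted policy is computed in the same way. ∎

## Appendix F: Proof of Lemma 5

Let $x_k(h)$ be the probability that user $k$ wins a given subband when its gain is $h$. Border's theorem [18], [19, Thm. 1] states that $(x_k)$ arises from an allocation rule if and only if, for all sets $\mathcal S_k$ of gains,
$$\sum_k\mathbb E\big[x_k(H_k)\mathbf 1_{\mathcal S_k}(H_k)\big]\le1-\prod_k\big(1-\Pr[H_k\in\mathcal S_k]\big). \tag{10}$$
Any such $(x_k)$ can be implemented in polynomial time by a random priority auction [19]. By multilinearity, (10) extends from indicators to functions $s_k$ with values in $[0,1]$. Averaging over subbands, we may use the same $(x_k)$ on each.

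For $\zeta\in\{0,1/L,\dots,(L-1)/L\}$, put $b(\zeta)=1-\zeta+\zeta\ln\zeta>0$. Set $\hat b_0=1$ and $\phi_0(x)=\mathbb Ex$. For $\zeta>0$, choose a rational $\hat b_\zeta\in[b(\zeta),b(\zeta)+\varepsilon/(2L)]$. Choose also a concave piecewise-linear function $l_\zeta$ on $[0,1-\varepsilon]$, with polynomially many rational pieces, such that
$$l_\zeta(0)=0,\qquad 0\le\zeta\ln(1-q)-l_\zeta(q)\le\frac{\varepsilon}{2KL}.$$
Define, with expectations under the user's own gain distribution,
$$\phi_\zeta(x)=\max\{\mathbb E[xs]+l_\zeta(\mathbb Es):\ 0\le s\le1,\ \mathbb Es\le1-\varepsilon\}.$$

Let $\mathcal M_k$ consist of the triples $(\mu,p,u)$ such that $(\mu,p)$ results from some winning probabilities $x$, divided among the options, and $\phi_\zeta(x)/\hat b_\zeta\le u_\zeta\le1$ for all $\zeta$. It contains $0$. By LP duality, it has a linear description of polynomial size.

*(a)* For any functions $s_k$, put $z=\prod_k(1-\mathbb Es_k)$. Then (10) and $\max_z(1-z+\zeta\ln z)=b(\zeta)$ give $\sum_k\phi_\zeta(x_k)\le b(\zeta)$. Take $u_{k,\zeta}=\phi_\zeta(x_k)/\hat b_\zeta$.

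*(b)* Fix sets $\mathcal S_k$. Let $G$ be the left side of (10), and write its right side as $1-z$. If $z\le\varepsilon$, the resource $\zeta=0$ gives $G\le1$, so $(1-2\varepsilon)G\le1-z$.

Otherwise every $\Pr[H_k\in\mathcal S_k]$ is at most $1-\varepsilon$. Let $\zeta$ be the least multiple of $1/L$ that is at least $z$. We claim that
$$G\le b(\zeta)-\zeta\ln z+\varepsilon(1-z).$$
For $\zeta<1$, this follows from the resource $\zeta$, since the rounding errors total at most $\varepsilon/L\le\varepsilon(1-z)$. For $\zeta=1$, where $b(1)=0$, it follows from $G\le\sum_k\Pr[H_k\in\mathcal S_k]\le-\ln z$.

Since $\zeta-z\le\min\{1/L,1-z\}$ and $z>\varepsilon$,
$$b(\zeta)-\zeta\ln z\le1-z+\frac{(\zeta-z)^2}{z}\le(1+\varepsilon)(1-z).$$
Thus $G\le(1+2\varepsilon)(1-z)$, and $(1-2\varepsilon)(x_k)$ satisfies (10). ∎
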